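\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{eg}{Example}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\va}{\vec{a}}
\newcommand{\vb}{\vec{b}}
\newcommand{\vx}{\vec{x}}
\newcommand{\vz}{\vec{z}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{{\LARGE Minimum Field Size for Scalar Linear Secure Network Coding:\\ Exponential Inapproximability and Matroid Universality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar secure linear network code that multicasts at capacity against $r$ wiretapped channels exists over every sufficiently large field. Known sufficient sizes count wiretap sets or their minimum-cut equivalence classes. We study how closely any efficiently computable bound can follow the true minimum. It is NP-hard to distinguish networks that have such a code over every field of size at least $13$ from networks that have none up to size $2^{\Omega(r/\log r)}$. Size $2^{O(r\log r)}$ suffices for all networks in the reduction, so the gap is nearly the largest possible. With two sinks, the gap between $r+1$ and $2^{r^{1/2-\eta}}$ is NP-hard for each fixed $0<\eta<1/2$. For every fixed loopless matroid, we also construct polynomial-size networks such that a field of size between $r^{O(1)}$ and $2^{\Omega(r/\log r)}$ admits a code exactly when it represents the matroid. Finally, two-dimensional vector codes with alphabet size $O(r^2)$ can succeed where scalar codes need size $2^{\Omega(r/\log r)}$. Throughout, secrecy is perfect, keys are generated only at the source, and the constructed networks have secrecy capacity one.
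\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} secure network coding, a source multicasts a message that must stay hidden from an eavesdropper who reads any $r$ channels. Cai and Yeung \cite{CY} showed that the best rate is $C_{\min}-r$, where $C_{\min}$ is the smallest minimum cut capacity between the source and a sink. They attained this rate with a secure linear network code (SLNC) over a field whose size is about the number of wiretap sets. El Rouayheb \textit{et al.} \cite{RSS} lowered this size by designing the network code and the secrecy code together. Silva and Kschischang \cite{SK} separated the two designs by using packets of length at least $C_{\min}$, and Feldman \textit{et al.} \cite{FMSS} traded rate for a smaller field. Guang, Lu and Fu \cite{GLF} then showed that wiretap sets with a common minimum cut need to be counted only once. Guang and Yeung \cite{GY} developed this into a graph-theoretic method, and described the required alphabet size as an open problem.

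The aim of this line of work is to read the required field size off the network. In this paper we show that, for scalar linear codes, this cannot be done efficiently even in a very rough sense, unless $\mathrm{P}=\mathrm{NP}$. The minimum number of bits per symbol is NP-hard to approximate within a factor $\Omega(r/\log r)$, on networks where the bound of Cai and Yeung already gives a factor $O(r\log r)$. We also show that size is not the only property of the field that matters. Over an exponentially long range of sizes, the existence of an SLNC can be equivalent to the representability of any prescribed loopless matroid. Lastly, we show that two-dimensional vector codes can have exponentially smaller alphabets than scalar codes. We close with two networks that have the same number of equivalence classes, one with a constant and one with an exponential minimum field size.

\section{The Minimum Field Size of SLNCs}

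\subsection{Related Works}

Let $G=(V,E)$ be a directed acyclic network with unit capacity channels, a source $s$ and a set $T$ of sinks. In a linear network code (LNC) over $\Fq$, each channel carries one field element, and each intermediate node sends linear combinations of its inputs. In an SLNC, the source sends linear combinations of the message and of random keys. Every sink must decode the message without error, and the symbols on any $r$ channels must be independent of the message. We say that $(G,r)$ is \emph{solvable over $\Fq$} if there is such a scalar code of rate $C_{\min}-r$, and we write $q_{\min}$ for the least such $q$.

Consider the sets of $r$ channels whose minimum cut capacity from $s$ is $r$. Having a common minimum cut is an equivalence relation on these sets \cite{GLF}. Let $N_r\le\binom{|E|}{r}$ be the number of classes.

\begin{thm}[\cite{CY,GLF,GY}]\label{thm_known}
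If $r<C_{\min}$, $q\ge|T|$ and $q>N_r$, then $(G,r)$ is solvable over $\Fq$.
\end{thm}

Hence $1\le\log q_{\min}=O(r\log|E|)$. In the other direction, Feldman \textit{et al.} \cite{FMSS} showed that a large field may be needed to secure a prescribed LNC. Our lower bounds allow the LNC to be chosen freely.

For multicast without secrecy, minimizing the alphabet is NP-hard \cite{LL}, a larger field can fail where a smaller one works \cite{SYLL}, and vector codes can beat scalar codes \cite{SYLYL,EW}. However, every field with $q\ge|T|$ works \cite{Jaggi}, so these effects are confined to fields smaller than the network. Matroids and polynomial equations have been encoded in networks whose sinks demand different messages \cite{DFZ07,DFZ08}. Here all sinks demand the same message, and secrecy will enforce the equations.

Our main tool is a theorem on cycles. Kane, Lovett and Rao \cite{KLR} showed that avoiding zero-sum cycles forces exponential fields for maximally recoverable codes. Alon \textit{et al.} \cite{ABSZZ} proved that a properly edge-colored $N$-vertex graph of average degree at least $C\log N\log\log N$ has a cycle with distinct colors, and this was applied to locally correctable codes in \cite{AG}. We need a version with vertex colors and forbidden turns (Lemma~\ref{lem_cycle}). Its proof uses the expanding subgraph and the two random color sets of \cite{ABSZZ}, and the influence argument from Lin's short proof \cite{Lin}. What we add is a capped potential, which handles the vertex colors, and a count that handles the turns.

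\subsection{Our Contributions}

All networks constructed below have $C_{\min}=r+1$, so the rate is one. The letter $\eps$ denotes a positive constant, which may change between statements. It is absolute except in Theorem~\ref{thm_matroid}. We make no attempt to optimize constants.

\begin{thm}\label{thm_hard}
\begin{enumerate}
\item[(a)] For networks with $|E|=O(r^4)$, it is NP-hard to distinguish the case that $(G,r)$ is solvable over every $\Fq$ with $q\ge13$ from the case $q_{\min}>2^{\eps r/\log r}$.
\item[(b)] Fix $0<\eta<1/2$. For networks with two sinks, it is NP-hard to distinguish the case that $(G,r)$ is solvable over every $\Fq$ with $q>r$ from the case $q_{\min}>2^{r^{1/2-\eta}}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm_matroid}
For every loopless matroid $\mM$ there are constants $K,\eps>0$ and, for infinitely many $r$, a network $G$ with $|E|=O(r^3)$ that has the following properties. Let $\Fq$ have characteristic $p$.
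\begin{enumerate}
\item[(a)] If $\mM$ is representable over $\Fq$ and $q>\min\{p,r\}^K$, then $(G,r)$ is solvable over $\Fq$.
\item[(b)] If $\mM$ is not representable over $\Fq$ and $q\le2^{\eps r/\log r}$, then $(G,r)$ is not solvable over $\Fq$.
\end{enumerate}
Thus solvability and representability are equivalent for $r^K<q\le2^{\eps r/\log r}$.
\end{thm}

In a \emph{two-dimensional} code over $\Fq$, the message and the channel symbols lie in $\Fq^2$, and all operations are $\Fq$-linear. Its rate is one and its alphabet size is $q^2$.

\begin{thm}\label{thm_vector}
\begin{enumerate}
\item[(a)] For infinitely many $r$, there is a network with $|E|=O(r^3)$ and $q_{\min}>2^{\eps r/\log r}$ that has a two-dimensional code, secure against $r$ channels, over every $\Fq$ with $q\ge156(r+1)$.
\item[(b)] For infinitely many $r$, there is a network with two sinks and $q_{\min}>2^{\eps\sqrt r/\log r}$ that has such a code over every $\Fq$ with $q\ge(r+1)^2$.
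\end{enumerate}
\end{thm}

The three proofs share one idea. The source symbols are divided into groups, and many pairs of groups are joined by copies of a subnetwork. If the subnetwork can be operated without mixing the two groups, then a small alphabet suffices. Otherwise the mixing creates many cycles, and over a small field one of them gives a wiretap set that reveals the message. We need four lemmas.

\subsubsection{The secure condition}

From now on, $s$ has exactly $n$ outgoing channels, $C_{\min}=n$ and $r=n-1$. Let $\vx\in\Fq^n$ list the symbols on these \emph{source channels}, which we identify with the coordinates. In an LNC, a channel $e$ carries $e(\vx)=\vx\cdot\vec f_e$, where $\vec f_e$ is its global encoding kernel. Call the LNC \emph{decodable} if the kernels entering each sink have rank $n$. Call a nonzero vector $\vz$ \emph{elementary} if its multiples are exactly the common zeros of some $n-1$ channels.

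\begin{lemma}\label{lem_crit}
$(G,r)$ is solvable over $\Fq$ if and only if there are a decodable LNC and a vector $\vb\in\Fq^n$ such that
\begin{equation}\label{secure}
\vz\cdot\vb\ne0\quad\text{for every elementary vector }\vz.
\end{equation}
The condition remains necessary if the source may use an arbitrary randomized encoder and the message takes only two values.
\end{lemma}
\begin{IEEEproof}
The unit vectors are kernels, so the span of any $n-1$ kernels lies in a hyperplane spanned by kernels. Thus (\ref{secure}) says that $\vb$ is not in the span of any $n-1$ kernels. For sufficiency, send a uniformly random $\vx$ subject to $\vx\cdot\vb$ being the message.

For necessity, a sink of rank less than $n$ would decode from at most $r$ channels, which violates secrecy. Two message values give different distributions of $\vx$. These differ in some Fourier coefficient, so for some $\vb$ the symbol $\vx\cdot\vb$ is not independent of the message. This $\vb$ is not in the span of any $r$ kernels.
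\end{IEEEproof}

Call an LNC \emph{laminar} if every nonzero kernel is the indicator vector of a set of coordinates, and any two of these sets are nested or disjoint. The maximal sets are its \emph{groups}. Write $\vec1_i$ for the $i$th unit vector.

\begin{lemma}\label{lem_laminar}
In a laminar LNC, the common zeros of any set of channels are spanned by vectors of the forms $\vec1_i$ and $\vec1_i-\vec1_j$, with $i,j$ in the same group. Hence (\ref{secure}) holds if the entries of $\vb$ within each group are distinct and nonzero.
\end{lemma}
\begin{IEEEproof}
Each channel gives the equation that the coordinates in some set sum to zero. Subtract from each equation those of its maximal proper subsets in the system. The result is an equivalent system of zero sums over disjoint sets, whose solutions are spanned as stated.
\end{IEEEproof}

\subsubsection{An obstruction over small fields}

\begin{lemma}\label{lem_cycle}
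There is an absolute constant $C_0$ with the following property. Let $\Gamma$ be a simple $d$-regular graph on $N$ vertices, where $d$ is a positive multiple of $48$. Color the vertices with $2d$ colors so that vertices at distance one or two have different colors. At each vertex, divide the incident edges into $12$ \emph{ports} of size $d/12$. If $d\ge C_0\ln N\ln\ln N$, then $\Gamma$ has a cycle whose vertices have distinct colors and whose two edges at each vertex lie in different ports.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: an expanding subgraph.} Let $m(U)$ be the number of edges inside a vertex set $U$. Choose a nonempty $U$ maximizing $\kappa=m(U)/(|U|\ln(N|U|))$. Comparison with the whole graph gives $\kappa\ge d/(4\ln N)$. From now on we work in the subgraph induced by $U$. For nonempty $X\subseteq U$, the number $\partial X=m(U)-m(X)-m(U\setminus X)$ of edges leaving $X$ satisfies, by maximality,
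\begin{equation}\label{expand}
\partial X\ge\kappa|X|\ln(|U|/|X|).
\end{equation}
For a single vertex we have $m(X)=0$, and the same calculation shows that every degree is at least $\kappa\ln(N|U|)\ge d/4$.

\emph{Step 2: a potential.} Fix a root $x_0\in U$. Split its ports into two classes, each containing at least $d/12$ edges of the subgraph, and fix one class. For a set $S$ of colors, an \emph{$S$-walk} is a walk $x_0x_1\cdots x_t$ with $t\ge1$ such that:
\begin{itemize}
\item its first edge is in the fixed class;
\item $x_1,\dots,x_t$ have distinct colors;
\item for $1\le i<t$, the color of $x_i$ is in $S$ and the walk changes port at $x_i$.
\end{itemize}
The port of $x_t$ that contains the last edge is an \emph{entry port} of $x_t$. Let the weight $\wt_S(y)$ be the number of entry ports of $y$, capped at $2$. Let $W_c(S)$ be the total weight of the vertices of color $c$. Define $\Phi(S)$ as the largest real $\phi$ with
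\[
\sum_c\min\{W_c(S),\,96\phi/d\}\ge\phi .
\]
Walks of length one reach at least $d/12$ colors, so $d/12\le\Phi(S)\le2|U|$. By continuity, equality holds at $\phi=\Phi(S)$. The weights and $\Phi$ are nondecreasing in $S$. Put
\[
I_c(S)=\ln\frac{\Phi(S\cup\{c\})}{\Phi(S\setminus\{c\})},\qquad I(S)=\sum_cI_c(S).
\]
In Steps 3--5 we prove that
\begin{equation}\label{influence}
\ln\frac{2|U|}{\Phi(S)}\le\frac{800\ln N}{d}\,I(S)\qquad\text{whenever }|S|\le d/24.
\end{equation}
Fix such an $S$ and drop it from the notation. Let $\tau=96\Phi/d\ge8$ and $\Sigma(S')=\sum_c\min\{W_c(S'),\tau\}$. Then $\Sigma(S)=\Phi$, and the definition of $\Phi$ gives
\begin{equation}\label{perturb}
\Phi(S')\ge\Sigma(S')\ \text{ if }S'\supseteq S,\qquad
\Phi(S')\le\Sigma(S')\ \text{ if }S'\subseteq S.
\end{equation}

\emph{Step 3: heavy colors.} Call a color $c$, and its vertices, \emph{heavy} if $W_c>\tau/2$ and \emph{light} otherwise. If $c$ is heavy, choose $\lceil\tau/4\rceil\le\tau$ vertices of color $c$ and positive weight, and an $S$-walk to each. Each walk has at least $d/4-d/12-d/24=d/8$ one-edge extensions that change port and end at a color outside $S$. These are $(S\cup\{c\})$-walks. By the coloring hypothesis their endpoints are all distinct, and at most $\tau$ of them have any one color. Thus $\Sigma(S\cup\{c\})\ge\tau d/32=3\Phi$, and $I_c\ge\ln3>1$. So there are at most $I$ heavy colors.

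Let $X$ be the set of light vertices of positive weight, and let $X_1\subseteq X$ consist of those of weight one. Then
\begin{equation}\label{sizeX}
|X|\le2|X|-|X_1|\le\Phi\le2|X|+I\tau .
\end{equation}
Each vertex has at most $I$ heavy neighbors, so at most $\Phi I$ edges join $X$ to heavy vertices.

\emph{Step 4: blocked pairs.} Call an ordered pair $(x,y)$ of adjacent light vertices \emph{blocked} if $x$ has an entry port not containing $xy$, while $\wt(y)\le1$ and $xy$ lies in no entry port of $y$. We claim that there are at most $13\Phi I$ blocked pairs. Let $x$ have color $c$ and $y$ have color $c'$.

\noindent\textit{\textbf{Case 1.}} Every $S$-walk that enters $x$ by a port not containing $xy$ has an interior vertex of color $c'$. Then $c'\in S$, and removing $c'$ from $S$ lowers the weight of $x$. For fixed $c'$, distinct pairs have distinct vertices $x$, all of them light. If there are $B$ such pairs, (\ref{perturb}) gives $\Phi(S\setminus\{c'\})\le\Phi-B$. Hence $B\le\Phi I_{c'}$.

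\noindent\textit{\textbf{Case 2.}} Otherwise one of these walks extends to an $(S\cup\{c\})$-walk ending with $xy$. So $c\notin S$, and adding $c$ to $S$ raises the weight of $y$. Fix $c$ and suppose there are $B$ such pairs. They have distinct vertices $y$. They involve at most $\tau/2$ vertices $x$, so $B\le d\tau/2=48\Phi$, and at most $\tau/2$ of the vertices $y$ have any one color. Since these colors are light, $\Sigma(S\cup\{c\})\ge\Phi+B$. As $\ln(1+t)\ge t/13$ for $0\le t\le48$, (\ref{perturb}) gives $B\le13\Phi I_c$.

Case 1 charges colors in $S$ and Case 2 charges colors outside $S$. Summing proves the claim.

\emph{Step 5: the boundary of $X$.} Each $x\in X_1$ has at least $d/6$ edges $xy$ outside its entry port. For each of them, one of the following holds:
\begin{itemize}
\item $y$ is heavy;
\item $(x,y)$ is blocked;
\item $y$ is light and has weight two, in which case $(y,x)$ is blocked;
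\item $y\in X_1$ and $xy$ lies in the entry port of $y$.
\end{itemize}
The blocked pairs in the second and third items are different, since their first vertices have different weights. The last item occurs at most $d|X_1|/12$ times. Therefore
\[
d|X_1|/12\le\Phi I+13\Phi I=14\Phi I.
\]
An edge leaving $X$ ends at a heavy vertex, gives a blocked pair, or lies in the entry port of a vertex of $X_1$. Hence $\partial X\le28\Phi I$.

If $I\ge d/400$, then (\ref{influence}) is immediate. Otherwise $I\tau\le\Phi/4$, so $|X|\ge3\Phi/8$ by (\ref{sizeX}). Now (\ref{expand}) and (\ref{sizeX}) give
\[
\ln\frac{2|U|}{\Phi}=\ln\frac{|U|}{|X|}+\ln\frac{2|X|}{\Phi}
\le\frac{28\Phi I}{\kappa|X|}+\frac{|X_1|}{\Phi}
\le\frac{(300\ln N+168)I}{d},
\]
which proves (\ref{influence}).

\emph{Step 6: closing the cycle.} Order the $2d$ colors uniformly at random. Let $S_i$ consist of the first $i$ colors, and put $F(i)=\mathbb{E}\ln(2|U|/\Phi(S_i))$. Given $S_i$, the $i$th color is uniform in $S_i$ and the next color is uniform outside $S_i$. For $1\le i\le d/24$, (\ref{influence}) therefore gives
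\[
F(i-1)-F(i+1)\ge\frac{\mathbb{E}\,I(S_i)}{2d}\ge\frac{F(i)}{1600\ln N}\ge\frac{F(i+1)}{1600\ln N}.
\]
Since $F(0)\le\ln N$, a sufficiently large $C_0$ ensures that
\[
F(d/24)\le\Big(1+\frac1{1600\ln N}\Big)^{-d/48}\ln N\le\frac1{32}.
\]
The number of vertices of weight less than two is at most $2|U|-\Phi\le2|U|\ln(2|U|/\Phi)$. For $S=S_{d/24}$ its expectation is at most $|U|/16$. The same holds for the set $S'$ of the next $d/24$ colors, where we let $S'$-walks start in the other class of ports at $x_0$.

By Markov's inequality, with probability at least $3/4$ more than half of $U$ has weight two for both $S$ and $S'$. The color of $x_0$ lies in $S\cup S'$ with probability $1/24$. Fix an order for which the first event occurs and the second does not. Vertices of one color have disjoint neighborhoods, so there are at most $4|U|/d\le|U|/12$ of them. Thus some $y$ has weight two for both sets and a color different from that of $x_0$. Choose an $S$-walk and an $S'$-walk that enter $y$ by different ports. Together they form the required cycle.
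\end{IEEEproof}

The next lemma turns this cycle into a wiretap set. In the rest of the paper, $d$ is a sufficiently large multiple of $48$, the indices $u,v$ range over $\{1,\dots,d\}$, and $\equiv$ means congruence modulo $12$.

\begin{lemma}\label{lem_obstruct}
Consider an LNC over $\Fq$ with $2d$ distinguished channels $h_u,h'_v$, called \emph{hubs}. Suppose that for each $(u,v)$ there are a set $P_{uv}$ of coordinates and a vector $\va_{uv}$ supported in $P_{uv}$ such that:
\begin{enumerate}
\item $P_{uv}\cap P_{u'v'}=\emptyset$, unless $u=u'$ and $v\equiv v'$, or $v=v'$ and $u\equiv u'$;
\item the hubs that are nonzero at $\va_{uv}$ are exactly $h_u$ and $h'_v$;
\item there are $|P_{uv}|-1$ channels whose common zeros supported in $P_{uv}$ are exactly the multiples of $\va_{uv}$, and whose kernels have no nonzero entry in any set $P_{u'v'}\setminus P_{uv}$.
\end{enumerate}
If $q\le2^{\eps d/\log d}$, then no $\vb$ satisfies (\ref{secure}).
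\end{lemma}
\begin{IEEEproof}
Fix $\vb$. Scale $\va_{uv}$ so that $h_u(\va_{uv})=1$, and put $\gamma_{uv}=h'_v(\va_{uv})\ne0$ and $\delta_{uv}=\va_{uv}\cdot\vb$. Let $\Gamma$ have a vertex $(h,\lambda,\sigma)$, of color $h$, for each hub $h$, each $\lambda\in\Fq\setminus\{0\}$ and each $\sigma\in\Fq$. Join
\[
(h_u,\lambda,\sigma)\quad\text{to}\quad(h'_v,\ \gamma_{uv}\lambda,\ \sigma+\delta_{uv}\lambda).
\]
For each $(u,v)$ these edges form a perfect matching between two color classes. Assign the edges at a vertex to ports by the residue modulo $12$ of the hub index at the other end. We have $N<2dq^2$, so Lemma~\ref{lem_cycle} applies when $\eps$ is small and $d$ is large.

Let the resulting cycle have colors $h_{u_1},h'_{v_1},\dots,h_{u_k},h'_{v_k}$, and let $(h_{u_i},\lambda_i,\sigma_i)$ be its vertex of color $h_{u_i}$, with $i$ taken modulo $k$. Comparing the two edges at the vertex of color $h'_{v_i}$ gives
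\[
\gamma_{u_iv_i}\lambda_i=\gamma_{u_{i+1}v_i}\lambda_{i+1},\qquad
\delta_{u_iv_i}\lambda_i-\delta_{u_{i+1}v_i}\lambda_{i+1}=\sigma_{i+1}-\sigma_i .
\]
Consequently the vector
\[
\vz=\sum_{i=1}^k\big(\lambda_i\va_{u_iv_i}-\lambda_{i+1}\va_{u_{i+1}v_i}\big)
\]
is a zero of every hub and satisfies $\vz\cdot\vb=0$. The cycle has distinct colors and changes port at every vertex. By condition 1), its $2k$ sets $P_{uv}$ are therefore pairwise disjoint. In particular $\vz\ne\vec0$.

Wiretap the source channels outside these sets, together with the channels of condition 3) for each of the $2k$ pairs. These are $n-2k$ channels, and their common zeros are the linear combinations of the $2k$ vectors $\va_{uv}$. Wiretap also $2k-1$ of the hubs on the cycle. Each hub fixes the ratio of the coefficients of two consecutive vectors, so only the multiples of $\vz$ remain. Thus $\vz$ is elementary and violates (\ref{secure}).
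\end{IEEEproof}

\subsubsection{The networks}

Each source channel ends at its own node. To \emph{create} a channel from $e_1,\dots,e_j$, add a node with one input from the head of each $e_i$, and give it a single outgoing channel to a further new node. A sink \emph{reads} a channel through an input from the head of that channel. These connecting channels can only carry multiples of the symbols they copy, and in our codes they copy exactly. We therefore ignore them.

For a set $P$ of source channels and a set $A$ of channels, $[P\to A]$ denotes a sink that reads $A$ and all source channels outside $P$. It has rank $n$ exactly when the kernels of $A$, restricted to $P$, have rank $|P|$. In every use below there are $|P|$ edge-disjoint paths from $P$ to $A$, so the minimum cut capacity of the sink is $n$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm_hard}(a)]
It is NP-complete to decide whether the vertices of a hypergraph can be colored with two colors so that no hyperedge is monochromatic \cite[Problem SP4]{GJ}. Let $\mH$ be an instance in which all hyperedges have size at least two. Define a network $G(\mH,d)$ as follows.
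\begin{itemize}
\item The $n=24d$ source channels are $x_{u,i}$ and $y_{v,i}$, with $i$ taken modulo $12$.
\item Create $h_u$ from the twelve $x_{u,i}$, and $h'_v$ from the twelve $y_{v,i}$. For each hub $h$ and each of its inputs $\xi$, add the sink $[\xi\to h]$.
\item Put $P_{uv}=\{x_{u,v},y_{v,u}\}$. For each vertex $j$ of $\mH$, create $g^{uv}_j$ from $P_{uv}$. For each hyperedge $L$, add the sink $[P_{uv}\to\{g^{uv}_j:j\in L\}]$.
\end{itemize}
Take $d$ proportional to the size of $\mH$. Then the construction takes polynomial time and $|E|=O(d^4)$.

Suppose $\mH$ is two-colorable. Let $g^{uv}_j$ forward $x_{u,v}$ or $y_{v,u}$ according to the color of $j$, and let each hub add its inputs. This LNC is decodable and laminar, with groups of size $12$. By Lemmas~\ref{lem_crit} and~\ref{lem_laminar}, every $q\ge13$ works.

Suppose $\mH$ is not two-colorable, and take any decodable LNC. All coefficients of each hub are nonzero. For each $(u,v)$, some $g^{uv}_j$ has two nonzero coefficients. Indeed, otherwise we could color $j$ according to whether $g^{uv}_j$ depends on $y_{v,u}$, and the sinks would force both colors into every hyperedge. Let $\va_{uv}$ span the zeros of this channel supported in $P_{uv}$. Both of its entries there are nonzero, so the conditions of Lemma~\ref{lem_obstruct} hold. By Lemma~\ref{lem_crit}, $q_{\min}>2^{\eps d/\log d}$, where $r=24d-1$.
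\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_hard}(b)]
An instance of two-commodity flow consists of an acyclic digraph $D$, nodes $s_1,s_2,t_1,t_2$, and an integer $k\ge1$. It is \emph{feasible} if $D$ has one path from $s_1$ to $t_1$ and $k$ paths from $s_2$ to $t_2$, all edge-disjoint. Deciding feasibility is NP-complete by the reduction in \cite{EIS}, whose graph is acyclic and whose first demand is one.

Attach an input $x$ at $s_1$, inputs $y_1,\dots,y_k$ at $s_2$, an output channel $o_0$ at $t_1$, and output channels $o_1,\dots,o_k$ at $t_2$. We may assume that the inputs can be joined to the outputs, in some order, by $k+1$ edge-disjoint paths. This can be tested in polynomial time, and otherwise the instance is infeasible.

Take one copy of this graph for each $(u,v)$, fed by its own source channels $P_{uv}=\{x^{uv},y^{uv}_1,\dots,y^{uv}_k\}$. Add source channels $w_u$ and $w'_v$, so that $n=(k+1)d^2+2d$. The \emph{chain} on a list of channels $e_0,\dots,e_l$ consists of $c_0=e_0$ and, for $1\le i\le l$, a channel $c_i$ created from $c_{i-1}$ and $e_i$. Complete the network as follows.
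\begin{itemize}
\item For each $u$, form a left chain on $w_u,o_0^{u1},\dots,o_0^{ud}$. Its last channel is $h_u$.
\item For each $v$, form a right chain on $w'_v$ followed by the $kd$ channels $y^{uv}_j$. Its last channel is $h'_v$.
\item The first sink reads every channel of the left chains, every $h'_v$, and every $o^{uv}_j$ with $j\ge1$.
\item The second sink reads every channel of the right chains, every $h_u$, and every $x^{uv}$.
\end{itemize}
Each sink reads exactly $n$ channels. Route each copy of $D$ along $k+1$ edge-disjoint paths, and let the chains add. Each sink recovers all $x^{uv}$ and $y^{uv}_j$ by taking differences along the chains it reads in full, and then recovers all $w_u$ and $w'_v$. Hence $C_{\min}=n$.

If the instance is feasible, choose the routing with $o_0^{uv}=x^{uv}$. The LNC is then laminar, with groups of size at most $kd+1\le r$. So every $q>r$ works.

Now let the instance be infeasible, and take any decodable LNC. In a chain, write $c_i=\alpha_ic_{i-1}+\beta_ie_i$. One sink reads both $c_{i-1}$ and $c_i$, so $\beta_i\ne0$. The other sink sees $e_0$ only through the last channel of the chain, so $\alpha_i\ne0$. Thus each hub combines all members of its list with nonzero coefficients. Moreover, the first sink reads linear combinations of the $n$ forms $w_u$, $h'_v$ and $o_j^{uv}$ with $0\le j\le k$. These forms are therefore independent.

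Fix a copy of $D$ and drop the superscripts. If $o_0$ depends on some $y_j$, let $\va_{uv}$ be the unit vector at $y_j$. Otherwise $o_0$ is a nonzero multiple of $x$. In this case some channel of the copy depends on both $x$ and some $y_j$. For suppose not. Tracing back from $o_0$ gives a path from $s_1$ to $t_1$ whose channels carry multiples of $x$. When $x=0$ these channels carry zero, while $o_1,\dots,o_k$ still determine $y_1,\dots,y_k$. By the cut-set bound and Menger's theorem, $k$ edge-disjoint paths from $s_2$ to $t_2$ avoid the first path, contradicting infeasibility. So such a channel exists, and we let $\va_{uv}$ span its zeros supported in $\{x,y_j\}$.

In both cases $h_u$ and $h'_v$ are nonzero at $\va_{uv}$, and the other hubs vanish there. For condition 3) of Lemma~\ref{lem_obstruct}, use the source channels of $P_{uv}$ outside the support of $\va_{uv}$, together with the mixing channel in the second case. The sets $P_{uv}$ are pairwise disjoint. Hence $q_{\min}>2^{\eps d/\log d}$. Finally, choose $d$ polynomial in the instance size, large enough that $k\le d^{\eta}$ and $r\le d^{2+2\eta}$. Then $r^{1/2-\eta}\le d^{1-\eta}\le\eps d/\log d$ for large $d$.
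\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_matroid}]
Let $\mM$ have ground set $J$ and rank $\rho$, which we may assume to be positive. Choose an element $j_C$ in each circuit $C$. The source channels are one channel $w$, blocks $X_{u,i}$ of $\rho$ channels each, and channels $y_{v,i}$, with $i$ taken modulo $12$. Thus $r=12d(\rho+1)$. The network is as follows.
\begin{itemize}
\item Create $h_u$ from $\bigcup_iX_{u,i}$, and $h'_v$ from the twelve $y_{v,i}$. Add $[\xi\to h]$ for each hub $h$ and each of its inputs $\xi$.
\item For each block $X$ and each $j\in J$, create $g_j$ from $X$, and create $g'_j$ from $g_j$ and $w$. For each basis $B$, add $[X\to\{g_i:i\in B\}]$. For each $j\in B$, add also the sink obtained from this one by replacing $g_j$ with $g'_j$.
\item For each $(u,v)$ and each circuit $C$, create $e^{uv}_C$ from $y_{v,u}$ and from the channels $g'_{j_C}$ and $g_i$, $i\in C\setminus\{j_C\}$, of the block $X_{u,v}$. Add $[w\to e^{uv}_C]$ and $[y_{v,u}\to e^{uv}_C]$.
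\end{itemize}
There are $O(d^2)$ sinks and $O(d^3)$ channels.

(b) Take a decodable LNC, fix $(u,v)$, and write $X=X_{u,v}$ and $y=y_{v,u}$. The sinks force the following. All hub coefficients are nonzero. The forms $g_j$ indexed by any basis are independent. Each $g'_j$ has a nonzero coefficient on $g_j$, since every $j$ lies in a basis. Each $e_C^{uv}$ has a nonzero coefficient on $y$, and also on $g'_{j_C}$, its only input that can depend on $w$.

The restriction of $e^{uv}_C$ to $X$ is therefore a nontrivial linear combination of the $g_j$ with $j\in C$. If this restriction were zero for every $C$, then all circuits would be dependent and all bases independent. The $g_j$ would then represent $\mM$ over $\Fq$, contrary to assumption. So some $e^{uv}_C$ depends on some $\xi\in X$. Put $P_{uv}=X\cup\{y\}$, and let $\va_{uv}$ span the zeros of $e^{uv}_C$ supported in $\{\xi,y\}$. Conditions 1) and 2) of Lemma~\ref{lem_obstruct} hold as before. Condition 3) holds with the channels $e^{uv}_C$ and $X\setminus\{\xi\}$, because $w$ belongs to no set $P_{u'v'}$. Part (b) follows.

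(a) In every block, let the $g_j$ be the same representation of $\mM$ over $\Fq$. Put $g'_j=g_j+w$, and let the hubs add. Since $g_{j_C}$ is a linear combination of the other members of its circuit, we can arrange that $e^{uv}_C=y_{v,u}+w$. This LNC is decodable.

Call the set of inputs of a hub a \emph{cell}. Every channel depends only on $w$ and at most one cell. The forms attached to a cell make up a list of length at most $\ell=12\rho+24|J|+1$. There are only two kinds of list, one for the hubs $h_u$ and one for the hubs $h'_v$. Let $\vz$ be elementary, and fix $n-1$ channel equations defining it.

\noindent\textit{\textbf{Case 1.}} $z_w=0$. The restriction of $\vz$ to any cell, extended by zeros, satisfies the same equations. So $\vz$ is supported in one cell. There it spans the solutions of a subset of the list with $w=0$. For each kind of cell this leaves at most $2^\ell$ vectors up to scaling.

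\noindent\textit{\textbf{Case 2.}} $z_w\ne0$, say $z_w=1$. The restriction of $\vz$ to each cell is the unique solution of a subset of the list with $w=1$. Indeed, a second solution would give a common zero that is not a multiple of $\vz$. For each kind of cell there are at most $2^\ell$ possible restrictions.

Let $K=2^{\ell+1}$. Give $\vb$ the same entries on all cells of the same kind. Since $q>2^\ell$, these entries can be chosen so that $\vz\cdot\vb\ne0$ in Case 1. In Case 2, $\vz\cdot\vb-b_w$ is a sum of $2d$ terms from a fixed set of at most $K$ field elements. Such a sum is determined by the multiplicities of the terms modulo $p$. It therefore takes at most $\min\{p,2d+1\}^K<q$ values. Choose $b_w$ so that $-b_w$ is none of them. Then (\ref{secure}) holds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_vector}]
Each source channel now carries two elements of $\Fq$, giving $2n$ coordinates. Suppose the sinks can recover all of them and the transmitted forms are laminar, with groups of size at most $g\ge2$. We first show that $q\ge ng(g+1)$ suffices for secrecy.

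Choose nonzero $\alpha_1,\dots,\alpha_{2n}$ so that the values $\alpha_i$, and $\alpha_i+\alpha_j$ for pairs $i<j$ within a group, are all distinct. There are at most $n(g+1)$ such values. If the $\alpha_i$ are chosen one at a time, fewer than $ng(g+1)$ field elements are excluded at each step, so the choice is possible. Send a uniformly random $\vx\in\Fq^{2n}$ subject to $\sum_ix_i(\alpha_i,\alpha_i^2)$ being the message.

The eavesdropper sees at most $2n-2$ linear forms. By Lemma~\ref{lem_laminar}, their common zeros contain two independent vectors of the forms $\vec1_i$ or $\vec1_i-\vec1_j$. The message map sends such vectors to nonzero multiples of $(1,\alpha_i)$ and $(1,\alpha_i+\alpha_j)$, respectively. The two images are independent. So the common zeros are mapped onto $\Fq^2$, and the observation is independent of the message.

(a) Take $G(\mH,d)$, where $\mH$ is the Fano plane. It is not two-colorable, so the proof of Theorem~\ref{thm_hard}(a) gives the bound on $q_{\min}$. The four lines that miss a fixed point cover each other point exactly twice. Assign the four coordinates of $P_{uv}$ to these four lines, and let $g_j^{uv}$ forward the coordinates whose lines contain $j$. Any two lines meet, so the sink of each hyperedge receives all four. Let the hubs add coordinatewise. The preceding argument applies with $g=12$.

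(b) Use the two-sink network with $k=1$ and the following $D$. Take four disjoint channels $c_{ij}$, $i,j\in\{1,2\}$. For each $i$, add connecting channels to form a row path from $s_1$ through $c_{i1},c_{i2}$ to $t_1$. For each $j$, form in the same way a column path from $s_2$ through $c_{1j},c_{2j}$ to $t_2$. The paths from $s_1$ through $c_{21}$ to $t_2$ and from $s_2$ through $c_{12}$ to $t_1$ are disjoint, as the construction requires.

Every path from $s_1$ to $t_1$ contains both channels $c_{ij}$ of some row, and every path from $s_2$ to $t_2$ contains both channels of some column. So $D$ is infeasible, and $q_{\min}>2^{\eps d/\log d}$ with $n=2d(d+1)$. A two-dimensional code can send one coordinate of $x$ along each row and one coordinate of $y_1$ along each column. Let the chains add coordinatewise. Then $g=d+1$ and $ng(g+1)\le n^2$.
\end{IEEEproof}

\subsubsection{Comparison with the known bounds}

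On the networks of Theorem~\ref{thm_hard}(a), Theorem~\ref{thm_known} determines $\log q_{\min}$ within a factor $O(r\log r)$. Unless $\mathrm{P}=\mathrm{NP}$, no bound computable in polynomial time improves this worst-case guarantee by more than a factor $O(\log^2r)$. Likewise, the upper end of the range in Theorem~\ref{thm_matroid} is optimal up to a factor $O(\log^2r)$ in the exponent, because every field beyond size $2^{O(r\log r)}$ works.

Standard matroids \cite{Oxley} show what can happen inside this range. The Fano matroid gives networks that are solvable over $\mathbb{F}_{2^j}$ for all $j$ above a constant, but over no field of odd size up to $2^{\eps r/\log r}$. The non-Fano matroid gives networks that are solvable over a fixed field of characteristic three, while a binary extension field needs $\Omega(r/\log r)$ bits per symbol.

Our lower bounds are for scalar linear operations at the intermediate nodes. They do not settle the approximability of the alphabet size for vector or nonlinear codes, or for relays that generate their own keys.

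\begin{eg}
Let $\mH$ be the Fano plane, and let $\mH^-$ be obtained by deleting one line. Giving the points of that line one color and the other points a second color shows that $\mH^-$ is two-colorable. The network $G(\mH^-,d)$ is obtained from $G(\mH,d)$ by deleting $d^2$ of its $7d^2+24d$ sinks. Both have $r=24d-1$.

In a wiretap set, a channel entering a sink can be replaced by the channel it copies without changing the equivalence class. So the two networks have the same $N_r$. To see that it is exponential, consider an LNC with $g^{uv}_j=x_{u,v}+y_{v,u}$, and fix $j$. For each of the $d/12$ indices $v\equiv0$, wiretap either $y_{v,1}$ or $g_j^{1v}$. Wiretap also all other source channels except $x_{1,0}$. These choices span $2^{d/12}$ different hyperplanes. Equivalent sets of rank $r$ have the same span, so $N_r\ge2^{d/12}$.

Thus the bounds of \cite{CY,GLF,GY} ask for exponentially large fields on both networks, and the scheme of \cite{SK} uses an alphabet of size at least $2^{r+1}$. In fact, $G(\mH^-,d)$ has an SLNC over $\mathbb{F}_{13}$. Every SLNC of rate one on $G(\mH,d)$ needs $\Omega(r/\log r)$ bits per symbol, yet this network has a two-dimensional code of the same rate and security with packets of $2\log r+O(1)$ bits.
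\end{eg}

\end{document}
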